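# Sharp Limits on Repairing Tomek's Consistency Theorem for a Condensed Nearest Neighbor Decision Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomek claimed that keeping the pairs of differently labelled points whose diametral ball is empty gives a training-set consistent subset. Toussaint found a counter-example. We ask whether a more lenient test on pairs repairs the claim, in Euclidean space of any dimension $d\ge2$.

No useful exact repair of Tomek's form exists. A similarity-invariant geometric test that rejects pairs on the evidence of fewer than $d$ other points, and is always consistent, keeps every data set in general position whole.

The error can, however, be made exponentially small. Replace the ball by a lens of half-angle $\theta<\pi/2$. We find the exact worst-case ratio between a training point's distances to the nearest retained points of its own class and of another class. It does not depend on $d$, and as $\theta\to0$ it exceeds 1 by $(1+o(1))\frac\theta2e^{-\pi/(2\theta)}$. For arbitrary query points the ratio is exactly $\sec\theta$.

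Finally, consider $n$ independent points in fixed dimension, with a density bounded above and below on a convex body. Exact consistency for all labellings at once then has the sharp threshold $\theta=\frac\pi2\sqrt{d/\ln n}$.

## 1. Introduction

Let $D$ be a set of $n$ distinct points in $\mathbb R^d$, $d\ge2$, each carrying a class label, with at least two classes present. The nearest neighbor rule (NN-rule) assigns to a new point the class of the closest point of $D$ [CH67]. Condensing schemes, which go back to Hart [Ha68], save storage by using a subset $E$ instead. The subset is *training-set consistent* if the NN-rule using $E$ classifies all of $D$ correctly. It is *decision-boundary consistent* if the rule is unchanged throughout $\mathbb R^d$.

Tomek [To76] proposed keeping the pairs of points from different classes whose diametral ball is empty, and asserted that the resulting set $C$ is training-set consistent. Toussaint [To94] refuted this with six points, and identified Tomek's pairs as edges of the Gabriel graph [GS69]. If instead one keeps such a pair whenever *some* ball through it is empty, one obtains the Voronoi condensed set of [TBP84], which is consistent in both senses.

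Tomek's procedure has attractions of its own. It does not depend on the order of the data, and it looks at only three points at a time, whatever the dimension. It is natural to ask whether he merely chose the wrong region. Does a smaller region make his theorem true, and if not, how nearly true?

Section 3 rules out an exact repair. Section 4 gives the exact worst-case error for the classical regions that define the $\beta$-skeletons of Kirkpatrick and Radke [KR85]. Section 5 gives sharp thresholds at which the error disappears, for data of bounded spread and for random data.

The closest earlier work on these graphs concerns path lengths. Eppstein [Ep02] showed that $\beta$-skeletons have unbounded dilation. We borrow his recursion, which replaces a rejected pair by shorter pairs, and logarithmic spirals already occur in his analysis. Bose, Devroye, Evans and Kirkpatrick [BDEK02] showed that the worst-case spanning ratio of the Gabriel graph is $\Theta(\sqrt n)$, and our Theorem 2(b) adapts the ideas behind that result. Measuring approximate correctness by a ratio of distances follows Flores-Velazco and Mount [FM20], who study other selection algorithms. We know of no earlier version of the impossibility theorem, the exact ratios or the thresholds.

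## 2. Tomek's Rule with a Thinner Region

Fix $0<\theta\le\pi/2$. A third point $z$ *blocks* the pair $(p,q)$ if $\angle pzq>\pi-\theta$. The possible blockers form an open lens whose boundary meets the segment $pq$ at angle $\theta$. The unblocked pairs form the $\beta$-skeleton with $\beta=\sin\theta$.

Let $C_\theta$ be the set of endpoints of unblocked pairs with different labels. Then $C_{\pi/2}$ is Tomek's set, and $C_\theta$ grows as $\theta$ decreases.

When a point $x$ is to be classified, we call *red* the class that the NN-rule using all of $D$ gives it, and we call all other classes *blue*. Put

$$R_E(x)=\frac{\text{distance from }x\text{ to the nearest red point of }E}{\text{distance from }x\text{ to the nearest blue point of }E}.$$

We count ties as errors, so $E$ classifies $x$ correctly when $R_E(x)<1$. None of our counter-examples relies on a tie. Planar examples are written with complex numbers and may be placed in any plane of $\mathbb R^d$.

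The following lemma says how far a blocker can turn around $q$ while approaching it.

**Lemma 1.** Let $\theta<\pi/2$, let $p,q,z$ be distinct, and put $t=|z-q|/|p-q|$ and $\alpha=\angle pqz$.

(a) If $z$ blocks $(p,q)$, then $t<1$ and $\alpha\le(1-t)\tan\theta\le\ln(1/t)\tan\theta$.

(b) If $t<1$ and $\alpha\le(1-t)\theta$, then $z$ blocks $(p,q)$.

**Proof.** Both parts are clear if $z$ lies on the segment $pq$. Otherwise let $\gamma=\pi-\angle pzq$, so that the angle at $p$ is $\gamma-\alpha$.

In (a) we have $0<\alpha<\gamma<\theta$. The law of sines and the concavity of the sine give

$$t=\frac{\sin(\gamma-\alpha)}{\sin\gamma}\le1-\alpha\cot\gamma\le1-\alpha\cot\theta.$$

In (b) the angle at $p$ is acute, and

$$\gamma-\alpha\le\tan(\gamma-\alpha)=\frac{t\sin\alpha}{1-t\cos\alpha}<\frac{t\alpha}{1-t}.$$

Hence $\gamma<\alpha/(1-t)\le\theta$. ∎

## 3. Counter-Examples for a General Pair Test

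A *pair test* assigns a graph $G(P)$ on $P$ to every finite unlabelled set $P\subset\mathbb R^d$, subject to two conditions:

1. It commutes with translations, scalings and orthogonal maps.
2. A pair that is not an edge remains a non-edge when points are added.

Its condensed set consists of the endpoints of the edges of $G(D)$ that join different classes.

**Theorem 1.** Suppose that the condensed set of a pair test is training-set consistent for every two-class data set in $\mathbb R^d$. Then $pq$ is an edge of $G(P)$ whenever some hyperplane through $p$ and $q$ has all other points of $P$ strictly on one side.

**Proof.** Suppose not. After a similarity, we have a set $P=\{0,u\}\cup Z$ in which $0u$ is not an edge, where $|u|=1$, and a unit vector $\nu\perp u$ such that

$$\langle z,\nu\rangle\ge|z|\sin\alpha\qquad(z\in Z)$$

for some $\alpha\in(0,\pi/2]$. It follows that $\langle z,u\rangle\le|z|\cos\alpha$.

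We build a data set whose only blue point is $0$. Begin with a red unit vector $x$. Suppose a red point $v$ makes an angle $\varphi<\pi/2$ with $x$. Write

$$x=\cos\varphi\,\frac v{|v|}-\sin\varphi\;w,$$

with $w$ a unit vector orthogonal to $v$. Choose an orthogonal map $U$ with $Uu=v/|v|$ and $U\nu=w$, and add the red points $|v|Uz$, $z\in Z$, as the children of $v$. The two conditions ensure that $0v$ is never an edge thereafter.

The cosine of the angle between a child and $x$ is

$$\frac{\cos\varphi\,\langle z,u\rangle-\sin\varphi\,\langle z,\nu\rangle}{|z|}\le\cos(\varphi+\alpha).$$

So the angle grows by at least $\alpha$ in each generation. After finitely many steps, every red point at an acute angle to $x$ has been given children.

If the condensed set is empty, it is not consistent. Otherwise it contains $0$, and each of its red points $v$ satisfies $\langle v,x\rangle\le0$. Thus $|v-x|>1$, and $x$ is misclassified. ∎

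Say that a test *uses $k$ witnesses* if every rejected pair is already rejected in the presence of at most $k$ of the other points. Every empty-region test uses one witness.

**Corollary.** An always consistent pair test that uses fewer than $d$ witnesses discards no point of any data set in general position. The number $d$ is best possible.

**Proof.** In general position, a rejected pair and its witnesses would be affinely independent. The pair would then be an edge of a simplex, contradicting Theorem 1.

On the other hand, the Voronoi test rejects $(p,q)$ when certain half-spaces, one for each other point, have no common point in the $(d-1)$-dimensional bisector of $pq$. By Helly's theorem, $d$ of them suffice. ∎

## 4. The Exact Worst-Case Ratios

For $\theta<\pi/2$ define

$$T(\theta)=\max_{0\le\delta\le\pi/2}\Big(\sin\delta+\tfrac12\tan\theta\;e^{-\delta\cot\theta}\Big).$$

The derivative in $\delta$ has the sign of the concave function $\ln(2\cos\delta)+\delta\cot\theta$. The maximum is therefore attained at the unique $\psi\in(\pi/3,\pi/2)$ with

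$$2\cos\psi=e^{-\psi\cot\theta},\qquad\text{and}\qquad T(\theta)=\sin\psi+\cos\psi\tan\theta.\tag{1}$$

As $\theta\to0$, the difference $\pi/2-\psi$ is exponentially small in $1/\theta$. Hence $\cos\psi\sim\frac12e^{-\pi/(2\theta)}$ and

$$T(\theta)-1\sim\tfrac\theta2\,e^{-\pi/(2\theta)}.$$

**Theorem 2.** Fix any $d\ge2$.

(a) For $\theta<\pi/2$, the supremum of $R_{C_\theta}(x)$ over all data sets $D\subset\mathbb R^d$ and all $x\in D$ is $T(\theta)$.

(b) For Tomek's set $C_{\pi/2}$, the same supremum over data sets of $n$ points is $\frac12\sqrt n+O(1)$.

The upper bound in (a) rests on a potential that blocking cannot increase. Fix a unit vector $e$, and let $\delta(v)=\pi/2-\angle(v,e)$ for $v\ne0$. Define the symmetric function

$$H(p,q)=\max\{\langle p,e\rangle,\langle q,e\rangle\}+\tfrac12|p-q|\tan\theta\,\exp\big(-|\delta(p-q)|\cot\theta\big).$$

**Lemma 2.** If $\theta<\pi/2$ and $z$ blocks $(p,q)$, then $H(z,q)\le H(p,q)$ and $H(p,z)\le H(p,q)$.

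**Proof.** We have $H(p,q)=\langle q,e\rangle+|p-q|\,f(\delta(p-q))$, where

$$f(\delta)=\max(\sin\delta,0)+\tfrac12\tan\theta\,\exp(-|\delta|\cot\theta),\qquad|\delta|\le\pi/2.$$

We claim that $|f'|\le f\cot\theta$. For $\delta<0$ this is an equality. For $\delta>0$ the inequality $-f'\le f\cot\theta$ is immediate, while $f'\le f\cot\theta$ is equivalent to

$$\frac{\sin(\theta-\delta)}{\sin\theta}\le\exp(-\delta\cot\theta).$$

The left side is at most $0$ if $\delta\ge\theta$, and at most $1-\delta\cot\theta$ otherwise. This proves the claim, so $\ln f$ is Lipschitz with constant $\cot\theta$.

Now replace $p$ by $z$, and let $\alpha=\angle pqz$. The argument of $f$ changes by at most $\alpha$, so $f$ is multiplied by at most $\exp(\alpha\cot\theta)$. By Lemma 1(a), the distance to $q$ is multiplied by at most $\exp(-\alpha\cot\theta)$. Hence $H(z,q)\le H(p,q)$. The other inequality follows by symmetry. ∎

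**Proof of Theorem 2(a).** *Upper bound.* Let $y$ be a blue point of $D$ nearest to $x$, and start with the pair $(x,y)$. While the current red–blue pair has a blocker, substitute the blocker for the endpoint of its own color. Each step shortens the pair, so we reach an unblocked pair $(p,q)$ with $p$ red and $p\in C_\theta$.

If $p=x$, there is nothing to prove. Otherwise take $e$ in the direction of $p-x$. Since $\max f=T(\theta)$, Lemma 2 gives

$$|p-x|\le H(p,q)-\langle x,e\rangle\le H(y,x)-\langle x,e\rangle\le T(\theta)\,|x-y|.$$

No blue point of $C_\theta$ is closer to $x$ than $y$, so $R_{C_\theta}(x)\le T(\theta)$.

*Lower bound.* Fix $0<\eta<\theta$, and let $\psi$ solve (1) with $\eta$ in place of $\theta$. The spiral

$$s\mapsto e^{(i-\cot\eta)s},\qquad0\le s\le\psi,$$

runs from $x=1$ to $p=2\cos\psi\,e^{i\psi}$. Its tangent always makes the angle $\eta$ with the direction to $0$. Let

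$$a=\frac{\cos\psi}{\cos\eta}\,e^{i(\psi+\eta)}.$$

The triangle $0pa$ has angle $\eta$ at both $0$ and $p$, and the segment $pa$ continues the spiral tangentially. The points $x$ and $a$ lie on the perpendicular bisector of $0p$, on opposite sides of $0p$. Hence

$$|x-a|=\sin\psi+\cos\psi\tan\eta=T(\eta).$$

The *red curve* is the spiral followed by $pa$, and the *blue curve* is the segment $0a$. Direct both toward $a$. Together with the segment $0x$ they bound a convex region in the upper half-plane. Indeed, the boundary always turns left, through a total angle of

$$(\pi-\eta)+\psi+2\eta+(\pi-\psi-\eta)=2\pi.$$

Place data points of the appropriate color along both curves, at spacing at most $h$. Include $x$, $p$, $0$ and $a$, with $a$ blue. Fix $\varepsilon>0$. We claim that, for small $h$, every red–blue pair $(r,b)$ with $|r-a|\ge\varepsilon$ is blocked.

First, at one of its two endpoints, other than $a$, the segment $rb$ makes an angle at most $\eta$ with the forward tangent:

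- If $r$ is on the spiral, this holds at $r$ by convexity, because the boundary starting from $r$ reaches $b$ no later than $0$.
- If $r$ is on $pa$ and $b=a$, the angle at $r$ is zero.
- If $r$ is on $pa$ and $b\ne a$, the angles of the triangle $rab$ at $r$ and $b$ sum to $2\eta$.

Let $z$ be the next data point after that endpoint. The length $|r-b|$ is bounded below independently of $h$. So the angles of the triangle $rzb$ at $r$ and $b$ sum to at most $\eta+o(1)$, uniformly as $h\to0$. Since $\eta<\theta$, the point $z$ blocks $(r,b)$ for small $h$.

Finally, add a red point $w=-iL$, with $L$ large. The ball with diameter $0w$ is empty, so $0\in C_\theta$. Every red point of $C_\theta$ other than $w$ lies within $\varepsilon$ of $a$. Hence $R_{C_\theta}(x)\ge T(\eta)-\varepsilon$. Let $\varepsilon\to0$ and $\eta\to\theta$. ∎

**Proof of Theorem 2(b).** Scale so that $|x-y|=1$, and run the same descent to $(p,q)$. A blocker $z$ of a pair $(u,v)$ satisfies $|u-z|^2+|z-v|^2<|u-v|^2$. Thus $|p-q|^2$ and the squared lengths of all moves of the two endpoints sum to at most 1.

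After loops are erased from the red walk and the blue walk, at most $n-2$ moves remain. The triangle and Cauchy–Schwarz inequalities give

$$2|x-p|\le1+|x-p|+|y-q|+|p-q|\le1+\sqrt{n-1}.$$

For the lower bound, put $s=\lceil\sqrt n\,\rceil$ and $\kappa=1+1/s$. Take the points

$$z_k=\big(k,\,(-1)^k\sqrt{\kappa k}\big),\qquad s<k<s+n,$$

colored by parity so that the last one, $x$, is red. If $j>k$ have opposite parity and $j\ge s+3$, then

$$\langle z_j-z_{j-2},\,z_k-z_{j-2}\rangle=2(k-j+2)-2\kappa\,\frac{\sqrt k+\sqrt{j-2}}{\sqrt j+\sqrt{j-2}}<0.$$

This is clear for $k\le j-3$, and for $k=j-1$ it follows from $\kappa>\sqrt{j/(j-1)}$. So every red–blue pair except $(z_{s+1},z_{s+2})$ is blocked.

Add a very distant red point vertically beyond the last blue point, on the side away from the horizontal axis. That blue point is then retained, and its distance from $x$ is $2\sqrt n+O(1)$. Every retained red point is at distance at least $n-3$ from $x$. ∎

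The exponential accuracy is special to training points. To treat arbitrary queries, we also introduce a smaller set. Let $V_\theta$ consist of the endpoints of differently labelled pairs $(p,q)$ that lie on the boundary of an empty open ball of diameter at most $|p-q|/\sin\theta$. Graphs of this kind, between the Gabriel and Delaunay graphs, appear in [Ve92] and [BCC09].

The set $V_\theta$ contains Tomek's set and is contained in the Voronoi set. Also $V_\theta\subseteq C_\theta$. Indeed, the inscribed angle theorem, applied in each plane through $p$ and $q$, shows that such a ball contains the lens.

**Theorem 3.** Let $d\ge2$ and $\theta<\pi/2$. For both $E=C_\theta$ and $E=V_\theta$, the supremum of $R_E(x)$ over all data sets and all queries $x\in\mathbb R^d$ is $\sec\theta$.

**Proof.** We use penalized minimization, as in Ekeland's variational principle [Ek74]. Let $\Gamma$ be the closed set of points equidistant from the red data and the blue data, and let $\rho(c)$ be the distance from $c$ to $D$. Choose $c\in\Gamma$ to minimize

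$$F(c)=|x-c|+\rho(c)\sec\theta.$$

The segment from $x$ to its nearest blue point $y\in D$ meets $\Gamma$. Evaluating $F$ there gives $F(c)\le|x-y|\sec\theta$.

Let $p$ and $q$ be red and blue points nearest to $c$, and write $\angle pcq=2\gamma$. Suppose that $\gamma<\theta$. Consider the short arc of small radius $s$, centered at $c$, from the segment $cp$ to the segment $cq$. Its ends have $p$ and $q$, respectively, as their unique nearest data points, so it contains some $c'\in\Gamma$. The direction of $c'-c$ is within $\gamma$ of one of the two segments. Hence

$$F(c')\le F(c)+s-s\cos\gamma\sec\theta+O(s^2)<F(c),$$

a contradiction. Thus $\gamma\ge\theta$, and the empty ball centered at $c$ shows that $p\in V_\theta$. Since $|x-p|\le F(c)$, the upper bound follows for both sets.

For the lower bound, use the example of Theorem 2(a) without the spiral, retaining the data on $pa$ and $0a$ and the point $w$. Both sets contain $0$, and their red points other than $w$ lie within $\varepsilon$ of $a$. Let $c$ be the center of the circle tangent to $pa$ at $p$ and to $0a$ at $0$. Then $|c-a|=|c|\sec\eta$. A query obtained by moving $c$ slightly toward $p$ is red, and its ratio can be made at least $\sec\eta-o(1)$. Let $\eta\to\theta$. ∎

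The two ratios for $C_\theta$ separate quickly:

| $\theta$ | $60^\circ$ | $45^\circ$ | $30^\circ$ | $10^\circ$ |
|---|---|---|---|---|
| training points, $T(\theta)$ | 1.373 | 1.110 | 1.020 | 1.000012 |
| all queries, $\sec\theta$ | 2 | 1.414 | 1.155 | 1.015 |

## 5. When Tomek's Theorem Becomes True

Every failure of consistency contains a chain of points that turns around a point of another class.

**Lemma 3.** Let $\theta<\pi/2$, and suppose that $C_\theta$ misclassifies $x\in D$. Let $y$ be a blue point of $D$ nearest to $x$, and let $z_0\in D$ satisfy $|z_0-x|<|y-x|$. Then there are $z_1,\dots,z_m\in D$ such that the distances $r_k=|z_k-y|$ strictly decrease and, with $\varphi_k=\angle xyz_k$,

$$r_m\ge2|x-y|\cos\varphi_m,\qquad(\varphi_m-\varphi_0)\cot\theta\le\sum_{k=1}^m\Big(1-\frac{r_k}{r_{k-1}}\Big)\le\ln\frac{r_0}{r_m}.\tag{2}$$

**Proof.** Every data point $z$ in the open ball of radius $|x-y|$ about $x$ is red and is not in $C_\theta$. So $(z,y)$ is blocked. Let $z_{k+1}$ be a blocker of $(z_k,y)$, and continue until the sequence leaves the ball. It must do so, because the $r_k$ decrease.

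The first inequality says that $z_m$ is outside the ball. The others follow by summing Lemma 1(a). ∎

The *spread* of $D$ is its largest interpoint distance divided by its smallest.

**Theorem 4.** For $d\ge2$, let $\Phi(\theta)$ be the infimum of the spreads of the data sets in $\mathbb R^d$ for which $C_\theta$ is not training-set consistent. Then $\ln\Phi(\theta)\sim\pi/(2\theta)$ as $\theta\to0$.

**Proof.** Take $z_0=x$ in Lemma 3. Then

$$2\cos\varphi_m\le r_m/r_0\le e^{-\varphi_m\cot\theta}.$$

This forces $\varphi_m\ge\psi$, so the spread is at least $e^{\psi\cot\theta}$.

Conversely, put $t=1-\sqrt\theta$, $\alpha=\theta^{3/2}$ and $m=\lceil\pi/(2\alpha)\rceil$. Take a blue point $0$ and red points $z_k=t^ke^{ik\alpha}$ for $0\le k\le m$. By Lemma 1(b), $C_\theta=\{0,z_m\}$. For small $\theta$ we have $\operatorname{Re}z_m\le0$, so $z_0$ is misclassified. The spread is at most $2/((1-t)t^m)$, whose logarithm is asymptotic to $\pi/(2\theta)$. ∎

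Random samples have polynomial spread, for which Theorem 4 calls for $\theta$ of order $1/\ln n$. In fact a much wider lens suffices.

**Theorem 5.** Fix $d\ge2$, a convex body $K\subset\mathbb R^d$, and a probability density on $K$ bounded between two positive constants. Draw $n$ independent points from this density, and let $\theta=\sigma/\sqrt{\ln n}$ for a constant $\sigma>0$. The following hold with probability tending to 1.

(a) If $\sigma<\frac\pi2\sqrt d$, then $C_\theta$ is training-set consistent for every labelling with at least two classes.

(b) If $\sigma>\frac\pi2\sqrt d$, then it is inconsistent for some two-class labelling.

**Proof of (a).** Put $r=n^{-1/d}$, and choose $\varepsilon>0$ with $(1+\varepsilon)/d<\pi^2/(4\sigma^2)$. We first show that, with probability tending to 1, the unlabelled sample has two properties.

(A) Every ball of radius $r\ln n$ centered in $K$ contains a data point.

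(B) Every data point $y$ satisfies

$$W(y):=\sum_{z\in D,\ 0<|z-y|\le r}\ln\frac r{|z-y|}\le\frac{1+\varepsilon}d\ln n.$$

For (A), cover $K$ by $O(n)$ balls of radius $\frac12r\ln n$ centered in $K$. By convexity, a fixed fraction of each ball lies in $K$. So each is empty with probability $\exp(-\Omega(\ln^dn))$.

For (B), fix $\lambda<1$ with $\lambda(1+\varepsilon)>1$. The integral of $(r/|u|)^{\lambda d}$ over $|u|\le r$ is $O(1/n)$. Hence, conditionally on $y$,

$$\mathbb E\,e^{\lambda dW(y)}\le(1+O(1/n))^{n-1}=O(1).$$

Markov's inequality and a union bound give (B).

Now assume (A) and (B), and suppose that $x$ is misclassified under some labelling. Let $y$ be its nearest blue point. If $|x-y|\le r\ln^2n$, put $z_0=x$. Otherwise use (A) to choose $z_0$ within $r\ln n$ of the point of the segment $yx$ at distance $r\ln^2n$ from $y$. For large $n$, Lemma 3 applies in both cases, and

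$$\varphi_0=o(1),\qquad r_0\le\tfrac32|x-y|,\qquad r_0\le2r\ln^2n.$$

By (2), $\cos\varphi_m\le\frac34\,r_m/r_0$. In particular $\varphi_m>0.7$, so (2) also gives $r_m/r_0=o(1)$. Therefore $\varphi_m\ge\pi/2-o(1)$.

Let $l$ be the first index with $r_l\le r$, or $l=m$ if there is none. The terms with $k\le l$ contribute at most $1+\ln(2\ln^2n)=o(1/\theta)$ to the sum in (2). Hence $l<m$.

List the remaining ratios in reverse order, as $u_j=r_{m+1-j}/r_{m-j}$ for $1\le j\le m-l$. Then

$$S:=\sum_j(1-u_j)\ge\frac{\pi/2-o(1)}\theta,\qquad W(y)\ge\sum_{k>l}\ln\frac{r_l}{r_k}=\sum_jj\ln\frac1{u_j}.$$

Put $M=2S$. Minimizing over $0<u\le1$ shows that

$$j\ln(1/u)-M(1-u)\ge-g(j),$$

where $g(s)=M-s-s\ln(M/s)$ for $0<s\le M$, and $g(s)=0$ for $s>M$. The function $g$ is nonincreasing, so $\sum_{j\ge1}g(j)\le\int_0^Mg=M^2/4$. Consequently

$$W(y)\ge MS-\frac{M^2}4=S^2\ge\Big(\frac{\pi^2}{4\sigma^2}-o(1)\Big)\ln n,$$

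which contradicts (B). ∎

**Proof of (b).** We show that the sample contains a chain close to the minimizer in the preceding calculation. Choose $\varepsilon>0$ so that

$$\tau:=(1+2\varepsilon)^2\frac{\pi^2d}{4\sigma^2}<1,$$

and put $m=\lceil(1+2\varepsilon)\pi/\theta\rceil$. In a fixed plane through the origin, define $\zeta_0=1$ and

$$\zeta_k=\zeta_{k-1}\Big(1-\frac km\Big)\exp\Big(\frac{ik\theta}{(1+\varepsilon)m}\Big),\qquad1\le k<m.$$

The argument of $\zeta_{m-1}$ tends to $\frac\pi2\cdot\frac{1+2\varepsilon}{1+\varepsilon}\in(\pi/2,\pi)$. Also

$$\sum_{k<m}\ln\frac1{|\zeta_k|}=\sum_{j=1}^{m-1}j\ln\frac mj=\Big(\frac14+o(1)\Big)m^2.\tag{3}$$

Each $\zeta_k$ satisfies the condition of Lemma 1(b) for blocking $(\zeta_{k-1},0)$, with slack $\Omega(\theta^2)$. Let $B_k\subset\mathbb R^d$ be the ball of radius $\theta^3|\zeta_k|$ about $\zeta_k$. For large $n$ these balls are disjoint. Moving the points within them changes consecutive angles and ratios by only $O(\theta^3)$, so the blocking relations persist.

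With $r=n^{-1/d}$, pack $\Omega(n)$ disjoint balls of radius $4r$ into $K$. Call such a ball *good* if it contains exactly $m+1$ data points: a point $y$ within $r$ of its center, and one point $z_k$ in each of the sets $y+rB_k$, $0\le k<m$.

Given a good ball, label $y$ blue and all other data points red. Then $y\in C_\theta$, while $z_0,\dots,z_{m-2}\notin C_\theta$. The point $z_{m-1}$ is farther from $z_0$ than $y$ is, because $\angle z_0yz_{m-1}$ is obtuse. So are all points outside the good ball. Hence $z_0$ is misclassified.

It remains to find a good ball. First let the sample size be Poisson with mean $n$. The packed balls are then independent, and each contains $\Theta(1)$ points on average. Integrating over the position of $y$ and using (3), each is good with probability at least

$$e^{-O(m)}\prod_{k<m}\big(\theta^3|\zeta_k|\big)^d=n^{-\tau-o(1)}.$$

The probability that none is good is therefore at most $\exp(-n^{1-\tau-o(1)})$. Conditioning on a sample size of exactly $n$ multiplies this bound by $O(\sqrt n)$. ∎

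## 6. Concluding Remarks

Computing $C_\theta$ requires changing only the innermost test in Tomek's flowchart, and takes $O(dn^3)$ arithmetic operations. We claim no advantage in speed or size over other consistent schemes.

In the setting of Theorem 5(a), however, the set does meet Tomek's aim of keeping only points near another class. The lens of $(p,q)$ contains a ball of radius $\theta|p-q|/4$ about the midpoint. By (A), every retained point therefore lies within $O(n^{-1/d}\ln^{3/2}n)$ of a differently labelled point.

Lemma 2 also has a consequence without labels. Recursively replacing a blocked pair by both shorter pairs produces a path from $x$ to $y$ that stays within $T(\theta)|x-y|$ of $x$. Thus, in every dimension, the $\beta$-skeleton with $0<\beta<1$ is a weak $T(\arcsin\beta)$-spanner in the sense of [SVZ07], although its dilation is unbounded [Ep02].

## References

[BCC09] P. Bose, J. Cardinal, S. Collette, E. D. Demaine, B. Palop, P. Taslakian and N. Zeh, "Relaxed Gabriel graphs," *Proc. Canadian Conference on Computational Geometry*, 2009.

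[BDEK02] P. Bose, L. Devroye, W. Evans and D. Kirkpatrick, "On the spanning ratio of Gabriel graphs and β-skeletons," *Proc. LATIN*, LNCS 2286, 2002, 479–493.

[CH67] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Information Theory* 13, 1967, 21–27.

[Ek74] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.* 47, 1974, 324–353.

[Ep02] D. Eppstein, "Beta-skeletons have unbounded dilation," *Computational Geometry* 23, 2002; arXiv:cs/9907031.

[FM20] A. Flores-Velazco and D. M. Mount, "Coresets for the nearest-neighbor rule," *Proc. ESA*, 2020; arXiv:2002.06650.

[GS69] K. R. Gabriel and R. R. Sokal, "A new statistical approach to geographic variation analysis," *Systematic Zoology* 18, 1969, 259–278.

[Ha68] P. E. Hart, "The condensed nearest neighbor rule," *IEEE Trans. Information Theory* 14, 1968, 515–516.

[KR85] D. G. Kirkpatrick and J. D. Radke, "A framework for computational morphology," in *Computational Geometry*, North-Holland, 1985, 217–248.

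[SVZ07] C. Schindelhauer, K. Volbert and M. Ziegler, "Geometric spanners with applications in wireless networks," *Computational Geometry* 36, 2007.

[TBP84] G. T. Toussaint, B. K. Bhattacharya and R. S. Poulsen, "The application of Voronoi diagrams to nonparametric decision rules," *Proc. 16th Symposium on the Interface of Computer Science and Statistics*, 1984.

[To76] I. Tomek, "Two modifications of CNN," *IEEE Trans. Systems, Man, and Cybernetics* 6, 1976, 769–772.

[To94] G. T. Toussaint, "A counter-example to Tomek's consistency theorem for a condensed nearest neighbor decision rule," *Pattern Recognition Letters* 15, 1994, 797–801.

[Ve92] R. C. Veltkamp, "The γ-neighborhood graph," *Computational Geometry* 1, 1992, 227–246.
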